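# Power and Limits of Data-Oblivious Reductions from Maximum Inner Product Search to Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate Maximum Inner Product (AMIP) search is often solved by transforming the data and calling a $c_0$-Approximate Nearest Neighbor ($c_0$-ANN) index. For unit vectors whose best inner product with the query is at least $s$, the transformation of H2-ALSH needs one call if $c_0<c_*:=1/\sqrt{1-s}$. Beyond this point, the distortion error lets the index hide the answer. We ask how many calls it takes to get the answer back.

We allow arbitrary data-oblivious partitions and transformations, and adaptive calls to black-box indexes. Fix $s$ and $c_0$, let the dimension be $\omega(\log n)$, and let $n^\rho$ bound both the calls per query and the copies per object. As the AMIP ratio tends to zero, plain hashing attains $\rho=\kappa:=(1-s)/(1+s)$. For Euclidean indexes, we prove that $\rho$ must be positive as soon as $c_0>c_*$. In an explicit interval above $c_*$, a homocentric partition applied after random projection achieves $\rho<\kappa$ for small AMIP ratios. For $c_0\ge15c_*$, the indexes give no polynomial advantage over hash tables at any point of the time-space trade-off. With a larger constant threshold, this last result holds for indexes over arbitrary metric spaces.

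## CCS CONCEPTS

• **Theory of computation** → Nearest neighbor algorithms.

## KEYWORDS

Maximum Inner Product Search, Black-Box Reductions, Locality-Sensitive Hashing, Lower Bounds

## 1 INTRODUCTION

Maximum Inner Product (MIP) search is a basic retrieval step in recommendation and machine learning. A database $D\subset\mathbb R^d$ of $n$ objects is indexed in advance, and a query $q$ asks for
$$o^*=\arg\max_{o\in D}\langle o,q\rangle .$$
Its approximate version, $c$-AMIP search, accepts any $o$ with $\langle o,q\rangle\ge c\langle o^*,q\rangle$.

A common solution transforms objects and queries and hands them to a $c_0$-ANN index [8, 22]. Huang et al. [17] observed that the transformed distances may be so similar that a poor object is a legal answer. They call this the *distortion error*. Their scheme H2-ALSH reduces it by partitioning the objects into homocentric shells and applying the Query Normalized First (QNF) transformation in each shell.

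Both steps address unequal norms, and neither addresses angles. If all vectors have unit norm and $\langle o^*,q\rangle=s$, an object orthogonal to $q$ is only
$$c_*=1/\sqrt{1-s}$$
times farther from $q$ than $o^*$ is. An index with $c_0>c_*$ may return it.

One could respond with more parts, other transformations and more calls. One could also use each index as a mere hash bucket, which for small $c$ costs about $n^\kappa$ calls, where $\kappa=(1-s)/(1+s)$. How much better than this can one do? Known hashing lower bounds [4, 13, 18, 20] do not settle the question. A single call inspects a ball in a space of the designer's choice, and overlapping balls need not behave like buckets.

We study this question for data-oblivious schemes. Let $\rho^*(s,c_0)$ be the best exponent for the number of calls and copies with Euclidean indexes, when $c$ may be any positive constant. Put $c_\dagger=c_*\sqrt{(1+\kappa)^{1/\kappa}/2}$, which exceeds $c_*$.

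| Quality of the index | Optimal exponent | Source |
|---|---|---|
| $c_0<c_*$ | $\rho^*=0$ | QNF [17, 19] |
| $c_0>c_*$ | $\rho^*\ge\frac12(c_*^{-2}-c_0^{-2})$ | Theorem 4.12 |
| $c_*<c_0<c_\dagger$ | $\rho^*<\kappa$ | Corollary 4.3 |
| $c_0\ge15c_*$ | $\rho^*=\kappa$ | Theorem 4.11 |

The last row is our main result. One might expect the benefit of an index to fade gradually as $c_0$ grows. In fact, the gain in the exponent is exactly zero from a finite ratio onward. This holds for the whole time-space trade-off, and for $c_0\ge230(c_*/s)^4$ it holds in every metric space.

The third row comes from a new scheme, Projected Homocentric Hypersphere partition (PH2). The second row implies that no oblivious Euclidean scheme with subpolynomial overhead improves the worst-case ratio of QNF (Corollary 4.13). We do not determine $\rho^*$ exactly between $c_*$ and $15c_*$.

Section 2 defines the model and Section 3 presents PH2. The proofs are in Section 4, followed by numerical examples, related work and conclusions in Sections 5 to 7.

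## 2 PRELIMINARIES

### 2.1 Problem Definition

QNF puts objects and queries on a common sphere and preserves ratios of inner products, so we work with unit vectors. The parameters $s,c\in(0,1)$ and $c_0>1$ are fixed as $n\to\infty$. Implied constants may depend on fixed parameters, but not on $d$. We write $\theta=1-s=c_*^{-2}$.

**Definition 2.1 ($(s,c)$-AMIP search).** Given $n$ unit objects and a unit query $q$ with $\langle o^*,q\rangle\ge s$, find an object $o$ with $\langle o,q\rangle\ge c\langle o^*,q\rangle$.

**Definition 2.2 (oblivious scheme).** An *oblivious scheme with $A$ copies and $L$ calls* uses random bits to choose finitely many indexes, each with its own metric space.

- Each object is stored in at most $A$ indexes, as one point in each. These indexes and points depend only on the object and the random bits.
- A call names an index and a point $v$ of its space. It returns a stored object whose point is a $c_0$-ANN of $v$, or reports that the index is empty.
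- The query algorithm sees $q$, the random bits and the returned objects. It makes at most $L$ adaptive calls and outputs a returned object.

On every input, the scheme must succeed with probability at least $2/3$, however the legal answers are chosen. It is *Euclidean* if all its spaces are Euclidean, of any dimension.

Vectors are read through a measurable rounding map with finite range. The precision is unrestricted and enters none of our bounds, so we ignore rounding errors in upper bounds. On unit vectors, H2-ALSH is an oblivious Euclidean scheme with $A=L=1$.

Formally, $\rho^*(s,c_0)$ is the infimum of all $\rho$ such that, for some fixed $c>0$, oblivious Euclidean schemes with $A,L\le n^{\rho+o(1)}$ solve $(s,c)$-AMIP search in every dimension.

### 2.2 Two Baselines

*2.2.1 One call.* A $c_0$-ANN $o$ of $q$ satisfies $1-\langle o,q\rangle\le c_0^2(1-\langle o^*,q\rangle)$. As computed in [17], QNF therefore solves $(s,c)$-AMIP search whenever
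$$c\le c_0^2-(c_0^2-1)/s. \tag{1}$$
The right side is positive exactly when $c_0<c_*$.

*2.2.2 Hashing.* Spherical cap filters [4, 10, 13] use $n^{\rho_A}$ copies per object and $n^{\rho_L}$ lookups and inspections per query. As $c\to0$, they approach every pair with
$$\sqrt{\rho_L}+s\sqrt{\rho_A}\ge\sqrt{1-s^2}. \tag{2}$$
The balanced point is $\rho_A=\rho_L=\kappa$. These structures fit Definition 2.2 for every $c_0$, because the fingerprints of Section 3.3 list a bucket with $O(\log n)$ calls per object.

### 2.3 Gaussian Tools

Let $\gamma$ be the standard Gaussian measure. Let $\gamma_t$ be the law of two standard Gaussian vectors with coordinatewise correlation $t$. On $\mathbb R^m\times\mathbb R^m$,
$$\Lambda_t(x,y):=\ln\frac{d\gamma_t}{d\gamma_0}=-\frac m2\ln(1-t^2)+\frac{2t\langle x,y\rangle-t^2\|x\|^2-t^2\|y\|^2}{2(1-t^2)}. \tag{3}$$
We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, both in nats. The *maximal correlation* of a pair is the supremum of the correlations between functions of its two members. We use three published facts.

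- **(F1)** The maximal correlation of $\gamma_s$ is $s$ [16]. For independent pairs $(X,Y)$ and $(X',Y')$, that of $((X,X'),(Y,Y'))$ is the larger of their two maximal correlations [24].
- **(F2)** Any random vector $N$ can be coupled with $G\sim\gamma$ so that $E\|N-G\|^2\le2\,\mathrm{KL}(N\|\gamma)$ [23].
- **(F3)** Let $Z$ have a bounded density with bounded support, and let $G\sim N(0,\Sigma)$ be independent of it, with $\Sigma$ invertible. Let $Z_t=e^{-t}Z+\sqrt{1-e^{-2t}}\,G$ have density $p_t$, and put $\xi_t=\Sigma\nabla\ln p_t(Z_t)+Z_t$. Then $\mathrm{KL}(Z\|G)=\int_0^\infty E[\xi_t^\top\Sigma^{-1}\xi_t]\,dt$. This is de Bruijn's identity [9].

## 3 THE PH2 SCHEME

### 3.1 Overview

A partition by norm does nothing to unit vectors. After a random projection, however, their norms differ. Given that two correlated vectors both land in a distant shell, their distance keeps roughly its usual size while their lengths are large. Their angle therefore shrinks. Orthogonal vectors that land in the same shell still have independent directions. PH2 pays for such rare events to reduce the distortion error and leaves the rest of the work to the index.

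### 3.2 PH2 Transformation

Assume $\lambda:=c_0^2/c_*^2\ge1$ and fix $T>\lambda$. Define
$$w=1-\theta/T,\qquad z=1-\lambda/T,$$
$$E_1=\kappa(T-1)-\ln\big(1+\kappa(1-1/T)\big),\qquad E_2=T-1-\ln\big(\lambda(2-\lambda/T)\big).$$
Note that $1-z=c_0^2(1-w)$. With $J=T-1-\ln T$, direct expansion gives
$$E_1=J-\ln(1-w^2)+\ln(1-s^2)-\frac{2Ts(w-s)}{1-s^2},\qquad E_2=J-\ln(1-z^2)>0. \tag{4}$$
Let $m=\lceil\sqrt{\ln n}\rceil$ and $k=\lceil2\ln n/(mE_2)\rceil$. The shell is
$$H=\{x\in\mathbb R^m:Tm\le\|x\|^2\le Tm+1\}.$$

A *table* has $k$ independent blocks. Each block is a sequence of independent matrices with $m$ rows and standard Gaussian entries. Given a unit vector $v$, we find in each block the first matrix that maps $v$ into $H$. The $k$ positions form the *label* of $v$. The $k$ images, each normalized to length $1/\sqrt k$, are concatenated into a unit vector $\phi(v)$.

### 3.3 Pre-processing Phase

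We append a zero coordinate to each object. A random hash function gives each object a fingerprint of $\lceil3\log_2n\rceil$ bits. We draw $\lceil3/p_1\rceil$ independent tables, with $p_1$ as in Lemma 4.1. There is one index for each table, label and fingerprint prefix. It stores $\phi(o)$ for all matching objects $o$.

### 3.4 Query Phase

For $a\in\{1/m,2/m,\dots,1\}$, let $q_a=[aq;\sqrt{1-a^2}]$. For each $a$ and each table, we run the following steps with the label of $q_a$, starting from the empty prefix.

1. Call the index at $\phi(q_a)$. If it is empty, leave this branch.
2. If the returned object $o$ has $\langle o,q\rangle\ge c$, output it and stop.
3. Otherwise, if $\langle\phi(o),\phi(q_a)\rangle\ge z$ and the prefix is not complete, recurse on both of its one-bit extensions.

## 4 THEORETICAL ANALYSIS

### 4.1 Guarantee of PH2

**Lemma 4.1.** *Let $u,v$ be unit vectors with $\langle u,v\rangle=t$, and consider one table.*

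*(i) If $|t-s|\le1/m$, then with probability at least $p_1=n^{-E_1/E_2-o(1)}$ the labels agree and $\langle\phi(u),\phi(v)\rangle\ge w$.*

*(ii) If $t\le c\le1/2$, then with probability at most $p_2=n^{-1+6cT/E_2+o(1)}$ the labels agree and $\langle\phi(u),\phi(v)\rangle\ge z$.*

*Proof.* The chi-square density gives $p:=\gamma(H)=e^{-mJ/2+o(m)}$. In one block, the probability that the positions agree and the two images lie in $B\subseteq H\times H$ equals $\gamma_t(B)/p'$. Here $p'\in[p,2p]$ is the probability that a matrix sends at least one of the vectors into $H$. Under $\gamma_0$, the cosine of the two images is independent of their norms and has density $\Theta(\sqrt m)(1-x^2)^{(m-3)/2}$.

(i) Let $B$ require cosine at least $w$. Then $\gamma_0(B)=p^2(1-w^2)^{m/2}e^{o(m)}$. On $B$, Equation 3 gives
$$\Lambda_t\ge-\frac m2\ln(1-s^2)+\frac{mTs(w-s)}{1-s^2}-o(m).$$
By Equation 4, a block succeeds with probability at least $e^{-mE_1/2-o(m)}$. Take the $k$-th power.

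(ii) The event is impossible for $t=-1$, so let $t>-1$. On the event, the images $x_b,y_b$ satisfy $0\le\sum_b\langle x_b,y_b\rangle\le2Tmk$ for large $m$. Their squared norms are at least $m$, and $-\ln(1-t^2)\le t^2/(1-t^2)$. Hence
$$\sum_b\Lambda_t(x_b,y_b)\le\frac t{1-t^2}\sum_b\langle x_b,y_b\rangle\le3cTmk.$$
By concavity of $\ln(1-x^2)$, under $\gamma_0$ the $k$ cosines have average at least $z$ with probability at most $(1-z^2)^{mk/2}e^{o(mk)}$. The event therefore has probability at most $e^{-mkE_2/2+3cTmk+o(mk)}$. □

**Theorem 4.2.** *Let $c_0\ge c_*$, $T>\lambda$ and $c\le\min(s,1/2)$. Then PH2 solves $(s,c)$-AMIP search with $A,L\le n^{(E_1+6cT)/E_2+o(1)}$. One evaluation of $\phi$ takes $d\,n^{o(1)}$ expected time.*

*Proof.* Some $a$ satisfies $|\langle o^*,q_a\rangle-s|\le1/m$. With probability at least $1-e^{-3}$, the event of Lemma 4.1(i) holds for this pair in some table. In that table, every call along the fingerprint of $o^*$ returns an object within distance $c_0\sqrt{2(1-w)}=\sqrt{2(1-z)}$. The recursion therefore follows this fingerprint until it outputs an object. Distinct objects have distinct fingerprints with probability at least $1-1/n$, and then it outputs $o^*$ at the latest. Any output has $\langle o,q\rangle\ge c\ge c\langle o^*,q\rangle$.

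Each recursive step is caused by an object satisfying the event of Lemma 4.1(ii). For a given table and $a$, each such object causes $O(\log n)$ calls. The expected total is thus $O(m(1+np_2)\log n/p_1)$. Stopping at ten times this bound keeps the success probability above $2/3$. Finally, $A=O(\log n/p_1)$, and each block examines $1/p=n^{o(1)}$ matrices in expectation. □

**Corollary 4.3.** *We always have $\rho^*\le\kappa$, and $\rho^*<\kappa$ for $c_*<c_0<c_\dagger$. Moreover, $\limsup_{c_0\downarrow c_*}\rho^*\le\kappa(2+\kappa)/3$.*

*Proof.* By Section 2.2.1 we may assume $c_0\ge c_*$. Letting $c\to0$ gives $\rho^*\le E_1/E_2$. As $T\to\infty$, we have $E_2\to\infty$ and
$$E_1-\kappa E_2\to\kappa\ln(2\lambda)-\ln(1+\kappa).$$
This limit is negative exactly when $c_0<c_\dagger$. For the last claim, let $\lambda\to1$ with $T=1+x$ fixed, and then let $x\to0$. At $\lambda=1$ we have $E_1=\kappa(1+\kappa/2)x^2+O(x^3)$ and $E_2=\frac32x^2+O(x^3)$. □

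### 4.2 From a Scheme to a Configuration

We turn to lower bounds and assume from now on that $d/\log n\to\infty$.

In the *planted instance*, $x_1,\dots,x_{n-1}\sim\gamma$ and $(x_n,y)\sim\gamma_s$ are independent. The objects are the normalized $x_i$, and the query is the normalized $y$. We call the first $n-1$ objects *decoys*. With probability $1-o(1)$, all decoys have inner product $o(1)$ with the query. By the central limit theorem, the planted object meets the promise with probability $1/2-o(1)$. Any $(s,c)$-AMIP scheme thus outputs the planted object with probability at least $1/3-o(1)$. We use nothing else about its correctness.

**Definition 4.4 (configuration).** A *configuration* consists of:

- finitely many disjoint bounded *cells* of positive volume in $\mathbb R^d$;
- a finite nonempty set of *links* $(C,C',k)$, where $C,C'$ are cells and $k$ is an integer;
- a metric space with a finite measure called *mass*, and points $U(C)$ and $V(C',k)$ at distance at most $1$ for each link.

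For every ball $B$, the cells with $U(C)\in B$ must have total $\gamma$-measure at most the mass of $B$. The configuration is *$(R,\mu)$-light* if every closed ball of radius $R$ around a point $V(C',k)$ has mass at most $\mu$.

A *law* $\nu$ is a probability distribution on links. We draw a link $(C,C',K)$ from $\nu$, and then draw $X\in C$ and $Y\in C'$ uniformly and independently. Put $\bar Y=(Y,K)$, so that $U$ is a function of $X$ and $V$ is a function of $\bar Y$. Fix a weight $\omega>0$ and define
$$
\begin{aligned}
h(\nu)&=\mathrm{KL}(X\,\|\,\gamma),\\
f_P(\nu)&=E\,\mathrm{KL}\big(Y\mid X\ \|\ N(sX,(1-s^2)I_d)\big),\\
f_Q(\nu)&=E\,\mathrm{KL}\big(X\mid\bar Y\ \|\ N(sY,(1-s^2)I_d)\big),\\
\mathrm{cost}(\nu)&=f_Q(\nu)+\omega f_P(\nu).
\end{aligned}
$$
These are continuous functions on a simplex. If a random variable $W$ is generated from the link, conditioning on it gives another law $\nu_W$. By the chain rule,
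$$E\,h(\nu_W)=h(\nu)+I(X;W),\qquad E\,\mathrm{cost}(\nu_W)=\mathrm{cost}(\nu)+I(X;W\mid\bar Y)+\omega I(Y;W\mid X). \tag{5}$$
We will repeatedly use that $h(\nu)\ge\ln(1/\mu)$ if $U$ lies almost surely in a ball of mass at most $\mu$.

**Lemma 4.5.** *Suppose an oblivious scheme with $L\le n/2$ finds the planted object with probability at least $1/3-o(1)$. Then some $(R,\mu)$-light configuration has a law of cost at most $\ln L+\omega\ln A+O(1)$. It is Euclidean if the scheme is. We may choose either*

*(a) $R=(c_0-1)/1.01-1$ and $\mu=2\ln(An)/n$, provided $c_0\ge3$; or*

*(b) $R=c_0/(1+\varepsilon)$ and $\mu=4L\ln n/n$, for any fixed $\varepsilon>0$.*

*Proof.* Let each index return its nearest decoy whenever that is legal, breaking ties by position, and the planted object otherwise. Until the planted object is first returned, the execution agrees with the *decoy run*, in which that object is absent.

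Suppose it is first returned at call $K$, made to index $i$ at the point $V$. Let $U$ be its stored point in that index. Then
$$c_0\,\mathrm{dist}(U,V)<\mathrm{dist}(V,\text{decoys in index }i), \tag{6}$$
where the right side may be infinite. Define the mass of a set in an index as the probability that a random object is stored in that set.

*Firstly, we choose a unit of length $\ell_0$.* In case (a), let $\varrho(u)$ be the least radius at which the closed ball around $u$ has mass above $\mu$. The at most $A$ stored points of the planted object are independent of the decoys. So, except with probability $Ae^{-\mu n/2}=1/n$, each of them with finite $\varrho$ has a decoy within distance $\varrho$. Equation 6 then gives $\mathrm{dist}(U,V)<\varrho(U)/(c_0-1)$. Let $\ell_0$ be this bound, rounded up to an integer power of $1.01$.

In case (b), let $\varrho(v)$ be the distance from $v$ to the nearest decoy. Given $y$ and the random bits, each call of the decoy run is determined by the earlier answers. There are at most $n^L$ possible lists of their positions, counting "empty" as a position. Fix a list and simulate the next call. The smallest closed ball of mass above $\mu$ around it, if one exists, misses the unlisted decoys with probability at most $e^{-\mu n/2}=n^{-2L}$. So, except with probability $1/n$, the open ball of radius $\varrho(v)$ around every call $v$ has mass at most $\mu$. Let $\ell_0$ be $\varrho(V)/c_0$, rounded up to an integer power of $1+\varepsilon$.

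In both cases, after dividing distances by $\ell_0$, we have $\mathrm{dist}(U,V)\le1$, and the closed ball $B(V,R)$ has mass at most $\mu$. Also, $\varrho$ is 1-Lipschitz, so $\varrho(U)/\varrho(V)$ lies between two positive constants. Given $i$ and either $U$ or $V$, the unit $\ell_0$ therefore has $O(1)$ possible values. If $\varrho$ is infinite, the whole index has mass at most $\mu$, and we collapse it to one point.

*Secondly, we construct a law.* Fix the random bits and the decoys so that the pairs $(x_n,y)$ for which all of the above happens have $\gamma_s$-measure at least $1/4$. Membership in this set, and the values $i,K,\ell_0$, depend only on the rounded pair.

Intersect the rounding classes with a fine grid in a large cube, and discard null cells. We can retain measure at least $1/5$ while the density of $\gamma_s$ varies by a factor of at most $2$ on each product of cells. Take the retained products, with their values of $K$, as links, weighted in proportion to $\gamma_s$. Then $(X,Y)$ has density at most $10$ relative to $\gamma_s$. Hence $f_P\le\ln10$ and $f_Q\le\ln10+\ln L$.

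*Finally, we condition on $W=(i,\ell_0)$.* This variable has $O(A)$ possible values given $X$, and $O(1)$ given $\bar Y$. By Equation 5, some conditional law has the required cost. Its links form the configuration. □

### 4.3 Two Gaussian Inequalities

Define
$$\tau(t)=\frac{\omega(1-t^2)}{\omega+t^2},\qquad\tau=\tau(s),\qquad\bar\omega=\min(1,\omega),\qquad\delta(\nu)=\mathrm{cost}(\nu)-\tau h(\nu).$$
For $0\le t<t'\le1$,
$$\tau(t)-\tau(t')=\frac{\omega(1+\omega)(t'^2-t^2)}{(\omega+t^2)(\omega+t'^2)}\ge\bar\omega\,\frac{t'^2-t^2}{1+t^2}. \tag{7}$$
In particular, $s_1:=1-\theta/4$ satisfies
$$\tau-\tau(s_1)\ge\bar\omega\theta/2. \tag{8}$$
A superscript $\circ$ marks a quantity computed after subtracting the means from $X$ and $Y$.

The inequality $\delta\ge0$ is Gaussian hypercontractivity, the tool behind the hashing bound in [4]. We need a stronger form.

**Lemma 4.6.** *Every law has $\delta\ge\delta^\circ\ge0$. If $(X,Y)$ has maximal correlation at most $\zeta\in[s,1]$, then $\mathrm{cost}^\circ\ge\tau(s\zeta)h^\circ$.*

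*Proof.* Let $x=EX$ and $y=EY$. Then
$$\delta-\delta^\circ=\frac{\|x-sy\|^2+\omega\|y-sx\|^2}{2(1-s^2)}-\frac{\tau\|x\|^2}2.$$
This is nonnegative by the Cauchy-Schwarz inequality applied to $(1-s^2)x=(x-sy)+s(y-sx)$. It remains to prove the second claim, whose case $\zeta=1$ gives $\delta^\circ\ge0$.

Assume that $X$ and $Y$ are centered. Apply (F3) to $(X,Y)$, with $\Sigma$ the covariance of $\gamma_s$, and write $\xi_t=(\xi^X,\xi^Y)$. Put $u=E[\xi^X\mid X_t]$ and $v=E[\xi^Y\mid Y_t]$. Integrating out the other variable shows that $u$ and $v$ are the vectors that (F3) assigns to the two marginals. They have mean zero.

Let $\|\cdot\|_2$ denote the $L^2$ norm. By (F1), $E\langle u,v\rangle\le\zeta\|u\|_2\|v\|_2$. Set $a=\omega/(\omega+s^2\zeta^2)$ and $b=1/(1+\omega)$, so that $(1-a)(1-b)=s^2\zeta^2ab$. Apply $\xi^\top\Sigma^{-1}\xi\ge2\langle\xi,\eta\rangle-\eta^\top\Sigma\eta$ with $\eta=(au,bv)$:
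$$E[\xi_t^\top\Sigma^{-1}\xi_t]\ge(2a-a^2)\|u\|_2^2+(2b-b^2)\|v\|_2^2-2abs\zeta\|u\|_2\|v\|_2\ge a\|u\|_2^2+b\|v\|_2^2.$$
Integrating over $t$ gives $\mathrm{KL}(X,Y\|\gamma_s)\ge ah+b\,\mathrm{KL}(Y\|\gamma)$. The left side equals $h+f_P$, and $\mathrm{KL}(Y\|\gamma)\ge h+f_P-f_Q$. Substituting and dividing by $b$ proves the claim. □

The next lemma is an entropic form of Borell's reverse hypercontractivity [11]. We include a short proof.

**Lemma 4.7.** *Let $\mathrm{KL}(N\|\gamma)=e_0<\infty$ and $|t|\le1/3$. Then two copies of $N$ can be coupled so that $\mathrm{KL}(N,N'\|\gamma_t)\le3e_0$.*

*Proof.* By (F2), write $N=G+\varphi$ with $E\|\varphi\|^2\le2e_0$. Draw $(G,G')\sim\gamma_t$, and generate $N$ from $G$ and $N'$ from $G'$ independently. By data processing, $I(N;N')\le I(G;G')=E\Lambda_t(G,G')$. Thus
$$\mathrm{KL}(N,N'\|\gamma_t)\le2e_0+E\Lambda_t(G,G')-E\Lambda_t(N,N').$$
Expand the difference using Equation 3. The terms linear in $\varphi$ have mean zero, since $G'-tG$ is independent of $(G,\varphi)$. The same holds for $\varphi'$. The quadratic terms contribute at most $\frac{|t|}{1-|t|}E\|\varphi\|^2\le e_0$. □

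### 4.4 Small Balls and Large Balls

Our goal is $\mathrm{cost}\gtrsim\tau\ln(1/\mu)$. This follows from $\delta\ge0$ once $U$ is confined to one large light ball. Confining it has a price, which is high only when small balls are much lighter than large ones. In that case, we show that the small balls yield a surplus that covers the price.

For $\beta>0$, define $F_\beta=\delta+\beta h=\mathrm{cost}-(\tau-\beta)h$.

**Lemma 4.8.** *Let $s<s'<1$ and $\beta\le\tau-\tau(s')$. Under any law that minimizes $F_\beta$, the pair $(X,\bar Y)$ has maximal correlation at most $s'$.*

*Proof.* The maximal correlation $\zeta$ equals that of the finite pair $(C,(C',K))$. If $\zeta>0$, take top singular functions $u(C)$ and $v(C',K)$. They have mean zero and variance one, with $E[u\mid\bar Y]=\zeta v$ and $E[v\mid X]=\zeta u$.

Let $\psi=u+(\zeta/\omega)v$. Let $W$ be a uniform sign with conditional laws $\nu_\pm=(1\pm\varepsilon\psi)\nu$. Minimality and Equation 5 give
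$$I(X;W\mid\bar Y)+\omega I(\bar Y;W\mid X)\ge(\tau-\beta)I(X;W).$$
For $Z$ equal to $X$, $\bar Y$ or the pair of them, $I(Z;W)=\frac{\varepsilon^2}2E[(E[\psi\mid Z])^2]+O(\varepsilon^3)$. Comparing the terms of order $\varepsilon^2$ yields
$$(1-\zeta^2)(1+\zeta^2/\omega)\ge(\tau-\beta)(1+\zeta^2/\omega)^2.$$
Hence $\tau(\zeta)\ge\tau-\beta\ge\tau(s')$, so $\zeta\le s'$. □

**Lemma 4.9.** *In an $(r,e^{-\ell})$-light configuration, every law satisfies $F_\beta\ge\beta\ell-O(1)$ in each of the following cases.*

*(E) The space is Euclidean, $s<s'<1$, $r>(1-s')^{-1/2}$ and $\beta\le\tau-\tau(s')$.*

*(M) The space is arbitrary, $r=9/\theta$ and $\beta=\bar\omega s^4\theta^2/64$.*

*Proof.* It suffices to consider a minimizer $\nu$ of $F_\beta$.

*Case (E).* Let $V'$ be an independent copy of $V$, and put $\Gamma=E\|U-V'\|^2$. Lemma 4.8, applied to each coordinate, gives $2E\langle U-EU,V-EV\rangle\le s'\Gamma$. Therefore
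$$1\ge E\|U-V\|^2\ge(1-s')\Gamma.$$
So some value $v$ of $V$ has $E\|U-v\|^2\le1/(1-s')$. By Markov's inequality, the event $\mathcal E=\{\|U-v\|\le r\}$ has probability at least $\varepsilon_0=1-1/(r^2(1-s'))>0$.

Its indicator is a function of $X$. By Equation 5, conditioning on this indicator raises $F_\beta$ by at most $\ln2$ on average. Neither outcome can lower $F_\beta$, because $\nu$ is a minimizer. Hence
$$F_\beta(\nu)+(\ln2)/\varepsilon_0\ge F_\beta(\nu_{\mathcal E})\ge\beta h(\nu_{\mathcal E})\ge\beta\ell.$$

*Case (M).* By Equation 8 and Lemma 4.8, the maximal correlation is at most $s_1$. Lemma 4.6 and Equation 7 give
$$\delta\ge(\tau(ss_1)-\tau)h^\circ\ge\bar\omega s^2\theta h^\circ/8.$$
Since $\tau\le\bar\omega/s^2$ and $\mathrm{cost}^\circ\le\delta+\tau h^\circ$, we obtain
$$h^\circ\le\frac{8\delta}{\bar\omega s^2\theta},\qquad f_P^\circ+f_Q^\circ\le\frac{9\delta}{\bar\omega s^4\theta}. \tag{9}$$

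In centered coordinates, run the stationary chain $X_0,\bar Y_0,X_1,\dots,X_j$, using the conditional distributions of $\nu$. Take $j=\lceil1/\theta\rceil$, so that $\sigma:=s^{2j}\le1/2$. Compare this chain with the Gaussian chain whose steps have correlation $s$. In the latter, each $K$ is drawn given $(X,Y)$ as under $\nu$, and is then ignored. The chain rule and data processing give
$$E\,\mathrm{KL}\big(X_j\mid X_0\ \|\ N(\sigma X_0,(1-\sigma^2)I_d)\big)\le j(f_P^\circ+f_Q^\circ).$$

Conditionally on $X_0$, apply Lemma 4.7 to $(X_j-\sigma X_0)/\sqrt{1-\sigma^2}$ with $t=-\sigma^2/(1-\sigma^2)$. This couples two endpoints $X_j$ and $X_j'$. In the Gaussian reference model their correlation is $\sigma^2+(1-\sigma^2)t=0$. By Equation 9,
$$I(X_j;X_j')\le\mathrm{KL}(X_j,X_j'\|\gamma_0)\le h^\circ+3j(f_P^\circ+f_Q^\circ)\le\frac{62\delta}{\bar\omega s^4\theta^2}\le\frac\delta\beta.$$

Now undo the centering. Each endpoint is joined to $X_0$ by $2j$ links. Given $X_j'$, the point $U$ of $X_j$ thus lies within $4j+1\le r$ of a fixed point $V$. It follows that
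$$\ell\le E\,\mathrm{KL}(X_j\mid X_j'\ \|\ \gamma)=h+I(X_j;X_j')\le h+\delta/\beta,$$
which says that $F_\beta(\nu)\ge\beta\ell$. □

**Lemma 4.10.** *Consider an $(R,\mu)$-light configuration in which every ball $B(V,r)$ has mass at least $\mu e^{-g}$, where $g>0$. Suppose $\Delta:=R-3r-3\ge3$. For every law $\nu$ there is a variable $W$, generated from the link, such that $h(\nu_W)\ge\ln(1/\mu)$ almost surely and*
$$E\,\mathrm{cost}(\nu_W)\le\mathrm{cost}(\nu)+\bar\omega(\chi g+2).$$
*We may take $\chi=3/\Delta$ in any metric space, and $\chi=6/\Delta^2$ in Euclidean space.*

*Proof.* Let $\mathcal N$ be a maximal set of points $V(C',k)$ with pairwise distances above $2r$. Their balls of radius $r$ are disjoint. Hence every ball $B(V,R-r)$ contains at most $e^g$ points of $\mathcal N$.

Put $(a,b)=(U,V)$ if $\omega\ge1$, and $(a,b)=(V,U)$ otherwise. Some $v_0\in\mathcal N$ lies within $2r+1$ of $a$. We generate $W$ from $a$ alone. One conditional information in Equation 5 then vanishes, and the cost rises by at most $\bar\omega I(a;W\mid b)$. In both constructions below, $W$ names a point of $\mathcal N$ within $R-1$ of $a$. That point is within $R$ of $U$, which gives the bound on $h$.

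*Any metric.* Let $n_i=|\mathcal N\cap B(a,2r+1+2i)|$ for $0\le i\le\lfloor(\Delta+1)/2\rfloor$. These numbers lie in $[1,e^g]$, so some $i$ has $E\ln(n_{i+1}/n_i)\le3g/\Delta$. Let $W$ be uniform on $\mathcal N\cap B(a,2r+1+2i)$. Comparing it with the uniform distribution on $\mathcal N\cap B(b,2r+2+2i)$ gives $I(a;W\mid b)\le E\ln(n_{i+1}/n_i)$.

*Euclidean space.* Let $\eta=12g/\Delta^2$ and $Z=a+G/\sqrt\eta$, with $G$ standard Gaussian. Let $v_a$ be the point of $\mathcal N\cap B(a,R-r-2)$ nearest to $Z$, and set $W=(Z,v_a)$. Since $\|a-b\|\le1$, we have $I(a;Z\mid b)\le\eta/2=6g/\Delta^2$.

Let $v_b$ be the point of $\mathcal N\cap B(b,R-r-1)$ nearest to $Z$. This set contains the previous one and has at most $e^g$ points. If $v_b\ne v_a$, then some $v$ in it with $\|v-a\|>R-r-2$ is at least as close to $Z$ as $v_0$ is. For that point,
$$2\langle G,v-v_0\rangle/\sqrt\eta\ge\|v-a\|^2-\|v_0-a\|^2\ge\Delta\|v-v_0\|.$$
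A union bound gives $\Pr[v_b\ne v_a]\le e^ge^{-\eta\Delta^2/8}=e^{-g/2}$. By Fano's inequality, the entropy of $v_a$ given $(Z,b)$ is at most $\ln2+ge^{-g/2}\le2$. □

### 4.5 Lower Bounds on Copies and Calls

**Theorem 4.11.** *Let an oblivious scheme solve $(s,c)$-AMIP search, with $d/\log n\to\infty$. Suppose that it is Euclidean and $c_0\ge15c_*$, or that it uses arbitrary metric spaces and $c_0\ge230(c_*/s)^4$. Then, for every fixed $\omega>0$,*
$$L\,A^\omega\ge n^{\omega(1-s^2)/(\omega+s^2)}\big/(\log n)^{O(1)}.$$
*In particular, $A\le n^{\rho_A+o(1)}$ and $L\le n^{\rho_L+o(1)}$ imply Equation 2, and $\rho^*=\kappa$ for $c_0\ge15c_*$.*

*Proof.* We may assume $L\le n/2$ and $A^\omega\le n$. Take the configuration and the law of Lemma 4.5(a). Then $\ln(1/\mu)=\ln n-O(\log\log n)$. We choose the parameters as follows.

- In the Euclidean case, take $s'=s_1$, $r=2.1c_*$ and $\beta=\bar\omega\theta/2$. Then $R\ge12.8c_*$ and $\Delta\ge3.5c_*$.
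- In the general case, take $r$ and $\beta$ from Lemma 4.9(M). Then $R\ge225(c_*/s)^4$ and $\Delta\ge195(c_*/s)^4$.

In both cases Lemma 4.9 applies, $\beta\le\tau$, and
$$\bar\omega\chi\le\beta. \tag{10}$$

Let $\ell_{\max}=\lceil(\tau/\beta)\ln n\rceil$. The *level* of a link is the smaller of $\ell_{\max}$ and $\lfloor-\ln\mathrm{mass}\,B(V,r)\rfloor$. There are $O(\log n)$ levels. By Equation 5, conditioning on some level $\ell$ gives a law $\nu$ with
$$\mathrm{cost}(\nu)\le\ln L+\omega\ln A+O(\log\log n).$$
Keep only the links of that level, leaving the mass unchanged. The configuration is now $(r,e^{-\ell})$-light.

If $\ell=\ell_{\max}$, Lemma 4.9 gives $\mathrm{cost}(\nu)\ge F_\beta(\nu)\ge\tau\ln n-O(1)$. Otherwise, apply Lemma 4.10 with $g=\ell+1-\ln(1/\mu)>0$. Then apply Lemma 4.9 to each $\nu_W$:
$$
\begin{aligned}
\mathrm{cost}(\nu)+\bar\omega\chi g+2&\ge E\big[F_\beta(\nu_W)+(\tau-\beta)h(\nu_W)\big]\\
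&\ge\beta\ell+(\tau-\beta)\ln(1/\mu)-O(1)\\
&=\tau\ln(1/\mu)+\beta g-O(1).
\end{aligned}
$$
By Equation 10, the surplus $\beta g$ covers the price $\bar\omega\chi g$. This proves the first claim.

In terms of exponents, it reads $(\rho_L+\omega\rho_A)(1+s^2/\omega)\ge1-s^2$. The infimum of the left side over $\omega$ is $(\sqrt{\rho_L}+s\sqrt{\rho_A})^2$, which gives Equation 2. The balanced case and Corollary 4.3 give $\rho^*=\kappa$. □

Some threshold is needed for arbitrary metrics as well. Put an object and a query at distance $1$ if their inner product is at least $s$, and at distance $3$ otherwise. Put all other pairs at distance $2$. For $c_0<3$, one call in this metric solves $(s,s)$-AMIP search.

**Theorem 4.12.** *Let $c_0>c_*$ and $d/\log n\to\infty$. If an oblivious Euclidean scheme solves $(s,c)$-AMIP search with $A,L\le n^{\rho+o(1)}$, then $\rho\ge\frac12(c_*^{-2}-c_0^{-2})$.*

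*Proof.* Assume $\rho<1$. Take $\omega=s$ and any $s'$ with $s<s'<1-c_0^{-2}$. By Equation 7,
$$\beta:=\tau-\tau(s')=\frac{s'^2-s^2}{s+s'^2}\ge s'-s.$$
Apply Lemma 4.5(b), with $\varepsilon$ so small that $R>(1-s')^{-1/2}$. Lemma 4.9(E), with $r=R$, gives
$$\ln L+s\ln A\ge\beta\ln\frac n{4L\ln n}-O(1).$$
Hence $(1+s)\rho\ge(s'-s)(1-\rho)$, so $\rho\ge(s'-s)/2$. Let $s'$ increase to $1-c_0^{-2}$. □

**Corollary 4.13.** *For $d/\log n\to\infty$, an oblivious Euclidean scheme with $A,L=n^{o(1)}$ can solve $(s,c)$-AMIP search if and only if Equation 1 holds.*

*Proof.* QNF gives sufficiency. If Equation 1 fails, choose $t\in[0,cs)$ with $1-t<c_0^2(1-s)$, and put $\tilde s=(s-t)/(1-t)$. Take the planted instance with correlation $\tilde s$ and map every unit vector $v$ to $[\sqrt t;\sqrt{1-t}\,v]$. Inner product $\tilde s$ becomes $s$, while the decoys get inner product $t+o(1)<cs$.

The scheme therefore finds the planted object with probability at least $1/3-o(1)$. Since $c_0^2>1/(1-\tilde s)$, the proof of Theorem 4.12 gives $\max(A,L)=n^{\Omega(1)}$. □

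## 5 NUMERICAL EXAMPLES

Our results concern worst-case guarantees, and we ran no experiments. The following table evaluates the formulas for Euclidean indexes, with exponents taken as $c\to0$.

| $s$ | $c_*$ | $c_\dagger$ | $15c_*$ | Hashing exponent $\kappa$ | PH2 bound as $c_0\downarrow c_*$ |
|---|---|---|---|---|---|
| 0.50 | 1.414 | 1.540 | 21.2 | 0.333 | 0.259 |
| 0.75 | 2.000 | 2.257 | 30.0 | 0.143 | 0.102 |
| 0.90 | 3.162 | 3.640 | 47.4 | 0.053 | 0.036 |

Under the default setting of [17], the index guarantees a 4-ANN. For $s<15/16$, any oblivious Euclidean scheme that relies only on this guarantee needs polynomially many copies or calls. At $s=1/2$, the exponent is at least $7/32$. This does not conflict with the high recall measured in [17], since a real index often answers far better than it must.

## 6 RELATED WORKS

Transformations from MIP search to nearest neighbor or cosine search were introduced in [8, 19, 22], and QNF has the same form as the map of [19]. Partitioning by norm is due to Huang et al. [17] and Yan et al. [25]. The optimality statement for QNF in [17] ranges over one scaling parameter, whereas Corollary 4.13 ranges over all oblivious Euclidean schemes with subpolynomial overhead. Ahle et al. [1] bound the collision gap of asymmetric hashing for inner products.

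Lower bounds for hashing appear in [18, 20], and for data-dependent hashing in [7]. The results closest to ours are those of Andoni et al. [4] and Christiani [13], who establish trade-off lower bounds of the form of Equation 2 for lists of points and for filters. Theorem 4.11 obtains the same curve in a model that contains the list structures, up to logarithmic factors, and also provides adaptive ANN calls at unit cost.

Replacing each Euclidean index by the hashing scheme of [6] suggests the bound $\rho\ge\kappa-1/(2c_0^2-1)$. In this sense the threshold of Theorem 4.12 is to be expected. Such a simulation, however, loses a polynomial factor for every finite $c_0$, and it does not apply to arbitrary metrics. Theorem 4.11 removes both limitations for large $c_0$.

Rubinstein [21] discusses the triangle inequality as a barrier at ratio 3 for hardness reductions. Black-box search has recently been studied for attention, with an exact MIP oracle [26], and for spanners, with an ANN oracle that may hide the true neighbor [5].

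Several of our techniques are borrowed. The first-hit rule of PH2 follows ball carving [3], and reporting points through a binary tree of indexes is folklore. Lemma 4.6 uses the Fisher information method of [12], and it is analogous to the improved logarithmic Sobolev inequality of [15]. The perturbation in Lemma 4.8 goes back to [2]. The telescoping of ball sizes in Lemma 4.10 is standard in metric decompositions [14].

## 7 CONCLUSIONS

For data-oblivious Euclidean schemes in high dimension, a distortion error that defeats one QNF call costs polynomially many calls or copies. Slightly above the threshold $c_*$, PH2 still uses the index to beat hashing. From $15c_*$ onward, the index is worth no more than a hash table, and beyond a larger constant the same is true in every metric space.

The exact exponent between $c_*$ and $15c_*$ remains open, including whether it jumps at $c_*$. Our lower bounds also do not cover transformations that depend on the whole database.
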